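\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of Threshold Optimality\\ for a Distributionally Robust Seller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller observes finitely many mutually independent, nonnegative offers and may accept one of them. The distribution of each offer is picked by an adversary from an arbitrary nonempty ambiguity set. Kleer and van Leeuwaarden showed that thresholds obtained from a worst-case backward recursion are maximin optimal among all randomized stopping rules. We prove their theorem by one three-line computation: replacing the last offer by a sure payment of the right size never lowers the worst-case payoff of any rule, and does not change that of the threshold rule. The proof uses no conditional expectations, no approximately worst-case distributions, and no result from stopping theory or dynamic programming.
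\end{abstract}

\section{Introduction}\label{sec:intro}

The owner of a single item is shown $n$ offers, one after another. Each offer must be taken or turned down on the spot, and taking one ends the sale. We model the offers as mutually independent nonnegative random variables $X_1,\dots,X_n$ with distributions $\Prob_1,\dots,\Prob_n$. When these distributions are known, the expected payoff is maximized by accepting the first offer that is worth at least the expected value of continuing optimally \cite{crs}.

Kleer and van Leeuwaarden \cite{kvl} study a seller who knows only that $\Prob_k$ lies in a given ambiguity set $\cP_k$, for instance the set of distributions with a prescribed mean and variance. The seller announces a stopping rule $\tau$, which may be randomized and may depend on all offers seen so far. Nature then picks a member of
\[
\cP=\{\Prob_1\otimes\dots\otimes\Prob_n : \Prob_k\in\cP_k \text{ for } k=1,\dots,n\},
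\]
and the offers are drawn from it. With $X_\tau$ denoting the payoff of the rule, the seller faces the problem
\begin{equation}\label{eq:maximin}
r^*=\sup_\tau\,\inf_{\Prob\in\cP}\E_\Prob[X_\tau].
\end{equation}
The main theorem of \cite{kvl}, Theorem 1.1 there, solves this problem.

\begin{theorem}[Optimal robust thresholds \cite{kvl}]\label{thm:main}
Let $\cP_1,\dots,\cP_n$ be nonempty sets of probability distributions on $[0,\infty)$, and let the offers be mutually independent. Put $T(n)=0$ and
\begin{equation}\label{eq:thresholds}
T(k-1)=\inf_{\Prob_k\in\cP_k}\E_{\Prob_k}\big[\max\{T(k),X_k\}\big],\qquad k=n,\dots,1.
\end{equation}
Let $\tau^*$ accept the first offer $k$ with $X_k\ge T(k)$. Then $\tau^*$ attains the supremum in \eqref{eq:maximin} over all randomized stopping rules, and $r^*=T(0)$.
\end{theorem}

Our contribution is a simpler proof. The ambiguity sets need not be convex, compact or equal to one another, and the infima need not be attained or even finite. The introduction of \cite{kvl} speaks of pairwise independence, but the proof there uses mutual independence. Appendix~\ref{app:pairwise} shows that the theorem requires this reading.

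\subsection{Removing the last offer first}\label{sec:idea}

The proof in \cite{kvl} conditions on the \emph{first} offer. Every value of that offer leaves a different rule for the remaining ones, and nature has to answer all these rules with the same distributions. This is the difficulty of the problem, because worst cases do not commute with averaging. For example, let $X_1$ be uniform on $\{0,1\}$, and let nature choose between $X_2\equiv1$ and $X_2\equiv2$. Take the rule that rejects $X_1$ and accepts $X_2$ exactly when $X_2=X_1+1$. Its worst-case payoff is $1/2$, although its worst-case payoff given either value of $X_1$ is $0$.

We remove the \emph{last} offer instead. At that point the best decision is the same for every history and every distribution. Once that decision is made, nature's last choice enters the expected payoff through a single term, whose coefficient is the probability that the item is still unsold. The history affects only this coefficient, so it has no bearing on nature's choice. The last offer can therefore be exchanged for a sure payment, and the step repeated. The successive payments are $T(n-1),\dots,T(0)$.

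\subsection{Related work and further discussion}\label{sec:related}

The closest work is \cite[Section 2.2]{kvl}. The proof there is an induction on $n$ with two exchange lemmas. The first replaces a rule by $\tau^*$ on offers $2,\dots,n$, using conditional payoffs, $\epsilon$-optimal distributions and an interchange of an infimum with an integral. The second replaces the decision on offer $1$. In the first lemma, the $\epsilon$-optimal distributions are chosen for a fixed value of $X_1$ and then held fixed while that value is integrated out. The induction hypothesis as stated does not provide such a uniform choice, although one exists (see Section~\ref{sec:nature}). Our proof has no such step. Earlier, Boshuizen and Hill \cite{bh} found minimax stopping times and worst-case distributions for uniformly bounded independent variables with given means and/or variances.

Recursions like \eqref{eq:thresholds} also appear in more general theories. These include the robust dynamic programming of Iyengar \cite{iyengar} and of Nilim and El Ghaoui \cite{neg}, the stopping theory with multiple priors of Riedel \cite{riedel}, and the nested risk measures of Pichler, Liu and Shapiro \cite{pls}. They rest on rectangularity or time consistency, which in effect lets nature react to what has been observed. The example above shows that $\cP$ need not have this property, so a derivation from these theories needs a reduction as well as the general theorem.

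The shortest alternative known to us is the standard saddle-point argument, in the spirit of \cite{bh,neg}. It has three parts:
\begin{enumerate}
\item prove the classical stopping theorem, for randomized rules;
\item choose distributions that nearly attain \eqref{eq:thresholds} and bound the accumulated error, which gives $r^*\le T(0)$;
\item show that $\tau^*$ earns at least $T(0)$ under every $\Prob\in\cP$.
\end{enumerate}
The first and third parts can share a telescoping sum, but its error terms must then still be bounded from both sides. In our proof there are no error terms, and a single computation gives both the upper bound and its attainment. That computation is no longer than the first part alone: if every $\cP_k$ is a singleton, it becomes, line for line, a proof of the classical theorem.

The device of paying out the continuation value at an intermediate time is not ours. It is the supermartingale argument of Snell \cite{snell}, see also \cite{crs}, and Riedel's minimax supermartingales \cite{riedel} are its conditional form under ambiguity. What we add is the observation that, for independent offers, it can be applied directly to the \emph{unconditional} worst-case payoffs. These are just $n+1$ numbers, and comparing them needs no rectangularity.

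\subsection{Technical preliminaries}\label{sec:prelim}

All distributions and functions are Borel. Expectations and thresholds take values in $[0,\infty]$, with $0\cdot\infty=0$. We never subtract them, so no integrability assumption is needed. We use that $\E[YZ]=\E[Y]\,\E[Z]$ for independent nonnegative $Y$ and $Z$, and that
\begin{equation}\label{eq:affine}
\inf_{c\in C}\,(a+bc)=a+b\inf C
\end{equation}
for $a\in[0,\infty]$, $b\in[0,1]$ and nonempty $C\subseteq[0,\infty]$. The latter holds because $c\mapsto a+bc$ is continuous and nondecreasing on $[0,\infty]$.

\subsection{Outline}

Section~\ref{sec:rules} fixes notation and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:nature} and Appendix~\ref{app:pairwise} are supplements on which the proof does not depend.

\section{Optimality of robust thresholds}\label{sec:optimality}

\subsection{Stopping rules}\label{sec:rules}

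We use the class of rules of \cite[Section 2.1]{kvl}. A randomized stopping rule $\tau$ is specified by functions $r_k=r_k(X_1,\dots,X_k)\in[0,1]$, $k=1,\dots,n$, where $r_k$ is the probability of accepting offer $k$ if it is reached. These functions may depend on the ambiguity sets, which are fixed throughout. The rule $\tau^*$ has $r_k=1$ if $X_k\ge T(k)$, and $r_k=0$ otherwise. Put
\[
S_k=\prod_{j=1}^k(1-r_j)\qquad\text{and}\qquad A_k=\sum_{j=1}^k S_{j-1}\,r_j\,X_j,
\]
with $S_0=1$ and $A_0=0$. Both are functions of $X_1,\dots,X_k$. For given offers, $S_k$ is the probability that the item is unsold after step $k$, and $A_k$ is the average payoff collected up to that step. The payoff of the rule is $X_\tau=A_n$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix a rule $\tau$. Let
\[
V_k=\inf_{\Prob\in\cP}\E_\Prob\big[A_k+S_k\,T(k)\big]
\]
be its worst-case payoff when the sale is cut off after step $k$ and an unsold item fetches $T(k)$. For $k=1,\dots,n$,
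\begin{align}
V_k&=\inf_{\Prob\in\cP}\ \E_\Prob\Big[A_{k-1}+S_{k-1}\big(r_kX_k+(1-r_k)T(k)\big)\Big]\label{eq:one}\\
&\le\inf_{\Prob\in\cP}\Big(\E_\Prob[A_{k-1}]+\E_\Prob[S_{k-1}]\cdot\E_{\Prob_k}\big[\max\{T(k),X_k\}\big]\Big)\label{eq:two}\\
&=\inf_{\Prob\in\cP}\Big(\E_\Prob[A_{k-1}]+\E_\Prob[S_{k-1}]\cdot T(k-1)\Big)\ =\ V_{k-1}.\label{eq:three}
\end{align}
Line \eqref{eq:one} is the definition of $A_k$ and $S_k$. In \eqref{eq:two} we bound a weighted average of $X_k$ and $T(k)$ by their maximum, which is independent of $S_{k-1}$. This step is an equality for $\tau^*$, which puts all weight on the larger of the two. In \eqref{eq:three} we take the infimum over $\Prob_k$ first, using \eqref{eq:thresholds} and \eqref{eq:affine}; neither $\E_\Prob[A_{k-1}]$ nor $\E_\Prob[S_{k-1}]$ depends on $\Prob_k$. Hence
\[
\inf_{\Prob\in\cP}\E_\Prob[X_\tau]=V_n\le V_{n-1}\le\dots\le V_0=T(0)
\]
for every rule $\tau$, with equality throughout for $\tau^*$. \qed

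\subsection{Nature's response}\label{sec:nature}

The saddle-point argument also identifies good strategies for nature. These can be read off from the same computation.

\begin{proposition}\label{prop:nature}
In the setting of Theorem~\ref{thm:main}, let $T(0)<\infty$ and $\epsilon\ge0$. Suppose that $\Prob\in\cP$ satisfies $\E_{\Prob_k}[\max\{T(k),X_k\}]\le T(k-1)+\epsilon$ for all $k$. Then $\E_\Prob[X_\tau]\le T(0)+n\epsilon$ for every randomized rule $\tau$. Consequently,
\[
\inf_{\Prob\in\cP}\,\sup_\tau\E_\Prob[X_\tau]=T(0).
\]
\end{proposition}

\begin{proof}
Read \eqref{eq:one} and \eqref{eq:two} for this $\Prob$, without the infima. As $\E_\Prob[S_{k-1}]\le1$, they give
\[
\E_\Prob[A_k+S_kT(k)]\le\E_\Prob[A_{k-1}+S_{k-1}T(k-1)]+\epsilon.
\]
Chaining these $n$ inequalities proves the first claim. By \eqref{eq:thresholds} a suitable $\Prob$ exists for every $\epsilon>0$, so the inf-sup is at most $T(0)$. It is at least $T(0)$ because $\tau^*$ guarantees that amount.
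\end{proof}

Applied to offers $2,\dots,n$, the proposition supplies the uniform choice of distributions mentioned in Section~\ref{sec:related}.

\appendix

\section{Regarding pairwise independence}\label{app:pairwise}

The identity $r^*=T(0)$ fails if the offers are only required to be pairwise independent. This follows from the familiar parity example, usually attributed to Bernstein. Let $n=3$, and let each $\cP_k$ contain only the uniform distribution on $\{0,1\}$. Then \eqref{eq:thresholds} gives $T(2)=1/2$, $T(1)=3/4$ and $T(0)=7/8$. Now let $(X_1,X_2,X_3)$ be uniform on
\[
\{(0,0,0),\ (0,1,1),\ (1,0,1),\ (1,1,0)\}.
\]
These offers are pairwise independent and have the required marginals. Yet every rule satisfies
\[
\E[X_\tau]\le\E[\max\{X_1,X_2,X_3\}]=3/4<T(0).
\]

\end{document}
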